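# On the density needed to attain a concordance signature

Claude

*Autonomous unpublished manuscript*

## Abstract

Every attainable concordance signature is known to belong to a mixture of extremal copulas, which is a singular distribution. The cost of replacing this mixture by a copula with a density is studied in high dimension $d$, with signatures compared through the total variation distance between their mixture weights. For each fixed $\lambda\ge1$, the worst-case error of approximation by copulas with density at most $\lambda^d$ is shown to converge, as $d\to\infty$, to an explicit function of $\lambda$. This function equals $1$ for $\lambda<3$ and jumps at $\lambda=3,5,7,\dots$. At odd integers it equals $(2\lambda-1)/\lambda^2$, and the checkerboard approximation of the extremal mixture is asymptotically optimal in the worst case. The relative entropy per variable needed to guarantee error $\varepsilon$ is found to be $\log(2/\varepsilon)+O(\sqrt\varepsilon)$ in the same limit.

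Exact attainment is proved to be far more expensive. Among signatures whose weights are at least half those of the independence copula, the worst-case relative entropy is of order $d^2$, as is the logarithm of the required density bound. The Kendall's tau matrices of these signatures can all be attained with density at most $2^{d-1}$.

## 1 Introduction

A modeler who has elicited a system of Kendall rank correlations needs a distribution that reproduces them. For many purposes, such as likelihood inference or importance sampling, this distribution should have a density, and the size of the density matters. Its supremum is the expected number of trials needed to simulate the copula by rejection from independent uniform variables. Its relative entropy measures how much information the model adds to independence.

When no density is required, the problem was solved by McNeil, Nešlehová and Smith (2022). They collected the concordance probabilities of all margins into the *concordance signature*. They then proved that each attainable signature belongs to exactly one mixture of the extremal copulas studied by Tiit (1996). It follows that the Kendall's tau matrices form the cut polytope, which answered a question of Hofert and Koike (2019). Hansen (2026) has since shown that Gaussian copulas reach a vanishing fraction of this polytope in high dimension. The extremal mixtures reach all of it, but they live on the diagonals of the unit cube.

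The search for the most diffuse copula satisfying given constraints is known as the minimum information problem (Meeuwissen and Bedford, 1997). For a single bivariate Kendall's tau its solution is the Frank copula; see Sukeda and Sei (2025) and, in the language of permutations, Starr (2009) and Kenyon et al. (2020). Checkerboard versions of the problem are treated by Sukeda and Sei (2023) and Kojadinovic and Martini (2025). For a whole signature, the only lower bound on the relative entropy of which we are aware comes from the data processing inequality. That bound never exceeds $(d-1)(\log2)/2$.

In this paper we determine how far the theorem of McNeil et al. (2022) can be improved in the direction of regularity. Our main result gives, for every fixed $\lambda\ge1$, the limit as $d\to\infty$ of the worst-case error with which copulas of density at most $\lambda^d$ approximate a signature. The error is measured in total variation between mixture weights. For $\lambda<3$ the limit is $1$, the largest possible value. It drops to $5/9$ at $\lambda=3$ and drops again at every later odd integer. For every $\lambda$ it is achieved by thickening the diagonals of the extremal mixture into cubes, so no other construction does asymptotically better in the worst case. The same method gives bounds for relative entropy that become sharp as the error tends to zero.

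We then turn to exact attainment. Every signature with positive weights belongs to a copula with a bounded density. However, for large $d$ some of these signatures force the density to reach $2^{d^2/400}$, even though they are exponentially close to the signature of independence. The order $d^2$ is optimal for signatures whose weights are at least half those of independence; we do not determine the best constant.

Section 2 sets out the notation and Section 3 describes the thickened mixtures. The approximation results are proved in Section 4 and those on exact attainment in Section 5.

## 2 Concordance signatures and their weights

Throughout, $d\ge2$, logarithms are natural and the sign function acts componentwise. Let $M=2^{d-1}$ and let $v_1,\dots,v_M$ be the vectors in $\{-1,1\}^d$ with first component $1$. If $U$ and $U^*$ are independent with copula $C$, define the *weights* of $C$ by
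$$
w_k(C)=\mathbb P\{\operatorname{sign}(U-U^*)=\pm v_k\},\qquad k\in\{1,\dots,M\}.
$$
By symmetry, $v_k$ and $-v_k$ each have probability $w_k(C)/2$. The independence copula has weights $w^\Pi=(1/M,\dots,1/M)$.

For $J\subseteq\{1,\dots,d\}$, the concordance probability $\kappa_J$ is the probability that $\operatorname{sign}(U-U^*)$ is constant on $J$. The concordance signature is the vector of these probabilities. Theorem 1 of McNeil et al. (2022) and its proof show that the signature and the weights determine each other linearly. They also show that every probability vector $w$ is the weight vector of a copula, namely the extremal mixture that spreads mass $w_k$ uniformly along the diagonal of $[0,1]^d$ with direction $v_k$.

We therefore identify attainable signatures with probability vectors and compare them by
$$
d_{\rm TV}(w,w')=\frac12\sum_k|w_k-w_k'|=1-\sum_k\min(w_k,w'_k).
$$
This is the largest discrepancy in the probability of an event determined by the sign vector. It bounds the error in every $\kappa_J$. Our lower bounds for approximation concern $d_{\rm TV}$ and not the individual $\kappa_J$.

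The *information* of a copula with density $c$ is its relative entropy $I(C)=\int c\log c$. We put $I(C)=\infty$ if $C$ has no density.

**Definition 1.** For $\lambda\ge1$ and $\varepsilon\in(0,1)$, let
$$
\begin{aligned}
\mathcal E_d(\lambda)&=\sup_w\,\inf\{d_{\rm TV}(w,w(C)): C\text{ has density at most }\lambda^d\},\\
\mathcal I_d(\varepsilon)&=\sup_w\,\inf\{I(C): d_{\rm TV}(w,w(C))\le\varepsilon\},
\end{aligned}
$$
where the suprema run over all attainable signatures in dimension $d$.

## 3 Layered copulas

For a sign vector $\sigma$ and an interval $T\subseteq[0,1]$, let
$$
Q(\sigma,T)=\{x\in[0,1]^d:\sigma_i(2x_i-1)\in T\text{ for all }i\}.
$$
This is a cube of side $|T|/2$ centred on a diagonal. Suppose that $x\in Q(\sigma,T)$ and that there are no ties between $x$ and $y$. Then
$$
\operatorname{sign}(x-y)=\sigma\quad\text{if }\max_i|2y_i-1|\le\inf T\ \text{ or }\ y\in Q(-\sigma,T).\tag{1}
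$$

**Definition 2.** Let $m_0\ge0$ and $m_1,\dots,m_q>0$ sum to one, and set $r_j=m_0+\dots+m_j$. The *layered copula* built on $w$ spreads mass $m_0$ uniformly on the central cube $\{x:\max_i|2x_i-1|\le r_0\}$, which is layer $0$. For $j\ge1$, layer $j$ consists of the cubes $Q(\pm v_k,[r_{j-1},r_j])$, each of which carries uniform mass $m_jw_k/2$.

**Proposition 1.** *The layered copula $C$ is a copula and satisfies $d_{\rm TV}(w,w(C))\le\sum_{j=0}^q m_j^2$. Its density is $m_0^{1-d}$ on layer $0$, if $m_0>0$, and is at most $(2/m_j)^{d-1}$ on layer $j\ge1$.*

*Proof.* In each coordinate, layer $0$ projects uniformly onto an interval of length $m_0$. Layer $j$ projects uniformly onto two intervals of length $m_j/2$. These intervals partition $[0,1]$, so the margins are uniform. The density bounds follow on dividing masses by volumes.

Two independent observations fall in different layers with probability $1-\sum m_j^2$. In that case, by (1), their sign vector is determined by the cube containing the outer observation, and it is $\pm v_k$ with probability $w_k$. Hence $w_k(C)\ge(1-\sum m_j^2)w_k$ for all $k$. ∎

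For an integer $q\ge0$ and $\beta>0$, put
$$
\varphi_q(\beta)=(1-q\tilde\beta)^2+q\tilde\beta^2,\qquad\tilde\beta=\max\{\beta,1/(q+1)\}.
$$
Given $\lambda\ge1$, let $q=\lfloor(\lambda-1)/2\rfloor$ and define
$$
\mathcal E(\lambda)=\varphi_q(2/\lambda)=
\begin{cases}
(1-2q/\lambda)^2+4q/\lambda^2&\text{if }2q+1\le\lambda\le2q+2,\\
1/(q+1)&\text{if }2q+2\le\lambda<2q+3.
\end{cases}\tag{2}
$$

**Corollary 1.** *For all $d$ and all $\lambda\ge1$, $\mathcal E_d(\lambda)\le\mathcal E(\lambda)$.*

*Proof.* Apply Proposition 1 with $m_1=\dots=m_q=\max\{2/\lambda,1/(q+1)\}$. The remaining mass $m_0$ is at least $1/\lambda$, because $\lambda\ge2q+1$. ∎

**Example 1.** If $\lambda$ is an odd integer, then $m_0=1/\lambda$ and $m_j=2/\lambda$ for $j\ge1$. The layered copula is obtained by dividing $[0,1]^d$ into $\lambda^d$ equal cubes and averaging the extremal mixture over each of them. It is thus the usual checkerboard approximation, and its error is at most $(2\lambda-1)/\lambda^2$.

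## 4 Approximation of concordance signatures

We now show that Corollary 1 is asymptotically sharp. The argument recovers the essential features of the layers from a sample of an arbitrary copula. Most observations that contribute to a good approximation behave like points of an outer layer, and such points need twice as much room as points of the central cube.

### 4.1 Generic signatures

For $S\subseteq\{v_1,\dots,v_M\}$, let $w^S$ be the uniform probability vector on $S$ and write $\pm S=S\cup(-S)$.

**Definition 3.** A sequence of sets $S=S_d$, of sizes $N=N_d$, is *generic* if the following hold as $d\to\infty$.

- (G1) $N\to\infty$ and $\log N=o(d)$.
- (G2) For each fixed $l$, the proportion of coordinates $i$ with $(s_{1,i},\dots,s_{l,i})=(e_1,\dots,e_l)$ tends to $2^{-l}$, uniformly over distinct $s_1,\dots,s_l\in S$ and signs $e_1,\dots,e_l$.

Let $N$ satisfy (G1) and draw $N$ independent uniform sign vectors. By Hoeffding's inequality, the probability that some proportion in (G2) deviates by more than $\eta$ is at most $2(2N)^le^{-2\eta^2d}$. This is summable in $d$. Changing the sign of a vector does not affect (G2), so the random choice gives a generic sequence almost surely.

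For the rest of this section, fix a generic sequence and any sequence of copulas $C=C_d$ with densities $c=c_d$. Put $\varepsilon_d=d_{\rm TV}(w^S,w(C))$, and write $w_s(C)$ for the weight of $s\in S$.

Let $X_1,\dots,X_n$ be a random sample from $C$. We define a coloured graph $G$ on $\{1,\dots,n\}$ as follows. If $\operatorname{sign}(X_a-X_b)=\pm s$ with $s\in S$, we join $a$ and $b$ by an edge of colour $s$ with probability $\min\{1,1/(Nw_s(C))\}$, using independent coins. There are no other edges. Thus
$$
\mathbb P(ab\text{ has colour }s)=\min\{w_s(C),1/N\},\qquad\mathbb P(ab\text{ is an edge})=1-\varepsilon_d.
$$
By independence, for distinct $a,b,a',b'$,
$$
\mathbb P(ab\text{ and }a'b'\text{ are edges of the same colour})\le1/N.\tag{3}
$$
Let $\Gamma(a)$ be the set of neighbours of $a$. Put $p_a=1-|\Gamma(a)|/n$ and $\bar p=n^{-1}\sum_ap_a$. Then
$$
\mathbb E\,\bar p\le\varepsilon_d+1/n.\tag{4}
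$$

A vertex is called *outer* if it meets two edges of the same colour, and *inner* otherwise. We say that an event holds *with high probability* if its probability tends to one as $d\to\infty$, with $n$ and the parameters introduced below held fixed.

**Lemma 1.** *With high probability, the inner vertices span a forest.*

*Proof.* By (3), with high probability no two disjoint edges have the same colour. A cycle $a_1,\dots,a_l,a_{l+1}=a_1$ of inner vertices then has distinct colours $s_1,\dots,s_l$. Write $\operatorname{sign}(X_{a_{j+1}}-X_{a_j})=e_js_j$. For large $d$, (G2) provides a coordinate $i$ with $s_{j,i}=e_j$ for all $j$. This coordinate increases at every step around the cycle, which is impossible. ∎

### 4.2 The room needed by an observation

Fix $\lambda\ge1$ and call a vertex $a$ *moderate* if $c(X_a)\le\lambda^d$. If $B\subseteq[0,1]^d$ is determined by the observations other than $X_a$, then
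$$
\mathbb P(a\text{ is moderate and }X_a\in B)\le\lambda^d\,\mathbb E\operatorname{vol}(B).\tag{5}
$$
Given $\alpha\in(0,1/\lambda)$, choose $\eta\in(0,\alpha)$ and an integer $K$ such that
$$
\lambda\eta^{-2\eta}(\alpha+2\eta)<1,\qquad2\lambda(2/K)^\eta<1.\tag{6}
$$
The first condition holds for all small $\eta$, and the second then holds for all large $K$.

Divide each of the $d$ coordinate axes into $K$ equal intervals, called *cells*. A point $x$ occupies one cell on each axis. For a set $A$ of cells, let $L(A)=|A|/(dK)$, and let $f(x,A)$ be the proportion of the $d$ cells occupied by $x$ that belong to $A$. For $J\subseteq\{1,\dots,n\}$, let $A_J$ be the set of cells occupied by at least one $X_b$ with $b\in J$.

We say that $A$ is *admissible for $a$* if it is of the form $A_J\setminus A_{J'}$ or $A_{J'}^\complement$, where $J$ and $J'$ do not contain $a$. There are at most $4^n$ such choices, and for each of them $A$ is determined by the observations other than $X_a$.

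**Proposition 2.** *With high probability, the following statements hold for every moderate vertex $a$.*

*(i) $f(X_a,A_{\Gamma(a)})\le\eta$.*

*(ii) If $A$ is admissible for $a$ and $f(X_a,A)\ge1-2\eta$, then $L(A)\ge\alpha$.*

*(iii) If, in addition to the assumptions of (ii), $a$ is outer, then $L(A)\ge2\alpha$.*

*Proof.* Since $n$ is fixed, it is enough to treat one vertex $a$ and one choice of admissible set.

For (i), condition on the other observations. There are $(2N+1)^{n-1}$ ways to choose a set $J$ not containing $a$ together with vectors $\sigma_b\in\pm S$ for $b\in J$. For each choice,
$$
\{x:\operatorname{sign}(x-X_b)=\sigma_b\text{ for all }b\in J\}
$$
is a box whose $i$th side contains none of the values $X_{b,i}$, $b\in J$. A cell of $A_J$ that meets this side must contain one of its endpoints, so there are at most two such cells. The part of the box on which $f(x,A_J)>\eta$ therefore has volume at most $2^d(2/K)^{\eta d}$.

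If (i) fails, then $X_a$ lies in one of these parts. By (5), this has probability at most $(2N+1)^{n-1}\{2\lambda(2/K)^\eta\}^d$, which tends to zero by (G1) and (6).

For the other two parts we need a volume estimate. Let $T_1,\dots,T_d\subseteq[0,1]$ have average length at most $\alpha+\eta$. Let $B$ be the set of $x$ with $x_i\in T_i$ for at least $(1-2\eta)d$ indices. The indicator of $B$ is at most $\eta^{-2\eta d}\prod_i\{\mathbf 1_{T_i}(x_i)+\eta\}$. The inequality of arithmetic and geometric means gives
$$
\operatorname{vol}(B)\le\{\eta^{-2\eta}(\alpha+2\eta)\}^d.\tag{7}
$$
Now let $T_i$ be the union of the cells of $A$ on axis $i$. These sets have average length $L(A)$, so (ii) follows from (5), (6) and (7).

For (iii), fix two further vertices $b$ and $b'$. We bound the probability that (iii) fails while $ab$ and $ab'$ have a common colour. Let $T_i^+$ and $T_i^-$ be the parts of $T_i$ above and below $X_{b,i}$, and put $y_i=|T_i^+|-|T_i^-|$. Write $\langle x,y\rangle=d^{-1}\sum_ix_iy_i$. For any sign vector $\sigma$, the sets $T_i^{\sigma_i}$ have average length $\{L(A)+\langle\sigma,y\rangle\}/2$. Define
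$$
S'=\{s\in S:|\langle s,y\rangle|>2\eta\},
$$
which is determined by the observations other than $X_a$.

Suppose first that the common colour is not in $S'$, and let $\sigma=\operatorname{sign}(X_a-X_b)$. Because $L(A)<2\alpha$, the sets $T_i^{\sigma_i}$ have average length at most $\alpha+\eta$. Moreover, $X_{a,i}\in T_i^{\sigma_i}$ for at least $(1-2\eta)d$ indices. Hence $X_a$ lies in one of at most $2N$ sets satisfying (7). By (5), (6) and (G1), the probability of this case tends to zero.

It remains to show that the common colour is unlikely to lie in $S'$. Let $r=|S'|$, and let $z$ be the sum of the vectors of $S'$, each signed to have positive inner product with $y$. By (G2), distinct members of $S$ satisfy $|\langle s,s'\rangle|\le3\eta^2$ for large $d$. Since $\langle y,y\rangle\le1$,
$$
4\eta^2r^2\le\langle z,y\rangle^2\le\langle z,z\rangle\le r+3\eta^2r^2,
$$
and so $r\le\eta^{-2}$.

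Let $P_s$ be the conditional probability, given the observations other than $X_a$, that $ab$ and $ab'$ both have colour $s$. It depends only on $X_b$ and $X_{b'}$. Introduce one more independent observation, indexed by $a'$. Then $\mathbb E\sum_sP_s^2$ is the probability that $ab$, $ab'$, $a'b$ and $a'b'$ all have the same colour, which is at most $1/N$ by (3). The Cauchy–Schwarz inequality now gives
$$
\mathbb E\sum_{s\in S'}P_s\le\eta^{-1}N^{-1/2}\to0.\qquad∎
$$

The uniformity of the margins turns these statements into bounds on degrees. Let $n_\xi$ be the number of observations occupying the cell $\xi$, and put
$$
\Delta=\frac1{nd}\sum_\xi|n_\xi-n/K|.
$$
Each $n_\xi$ is binomial with parameters $n$ and $1/K$, so
$$
\mathbb E\,\Delta\le\sqrt{K/n}.\tag{8}
$$

**Corollary 2.** *With high probability, $p_a+\Delta\ge\alpha$ for every moderate vertex, and $p_a+\Delta\ge2\alpha$ for every moderate outer vertex.*

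*Proof.* For every $J$,
$$
d|J|\le\sum_{\xi\in A_J}n_\xi\le nd\{L(A_J)+\Delta\}.
$$
Taking $J=\Gamma(a)$ gives $L(A_{\Gamma(a)}^\complement)\le p_a+\Delta$. By part (i) of Proposition 2, parts (ii) and (iii) apply to $A_{\Gamma(a)}^\complement$. ∎

### 4.3 Copulas with bounded density

We can now prove the main result. The last step uses a lemma of Turán type, which is established in Appendix A.

**Theorem 1.** *For every fixed $\lambda\ge1$,*
$$
\lim_{d\to\infty}\mathcal E_d(\lambda)=\mathcal E(\lambda),
$$
*where $\mathcal E$ is given by (2). Moreover, for every generic sequence $S_d$ and all copulas $C_d$ with density at most $\lambda^d$,*
$$
\liminf_{d\to\infty}d_{\rm TV}(w^{S_d},w(C_d))\ge\mathcal E(\lambda).
$$

*Proof.* In view of Corollary 1, only the second assertion needs proof. Let $q=\lfloor(\lambda-1)/2\rfloor$. Since $\lambda<2q+3$, we can choose $\alpha$ with $1/(2q+3)<\alpha<1/\lambda$. Choose $\eta$ and $K$ as in (6), and put $\ell=\lceil K/\eta\rceil$. Every vertex is moderate almost surely. We work on the event that the conclusions of Lemma 1, Proposition 2 and Corollary 2 hold.

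We first claim that $G$ has no complete $(q+2)$-partite subgraph with parts of size $\ell+1$. Suppose that it has one. At most one part contains two or more inner vertices, since otherwise four inner vertices would form a cycle. After deleting one vertex from each part, we obtain parts $J_0,\dots,J_{q+1}$ of size $\ell$ such that $J_1,\dots,J_{q+1}$ contain only outer vertices.

Among the $\ell$ observations in $J_r$, at most $K$ are alone in their cell on any given axis. By averaging, some $a_r\in J_r$ satisfies
$$
f(X_{a_r},A_{J_r\setminus\{a_r\}})\ge1-K/\ell\ge1-\eta.
$$
Let $J'_r$ be the union of the other parts, and put
$$
A^{(r)}=A_{J_r\setminus\{a_r\}}\setminus A_{J_r'}.
$$
Since $J'_r\subseteq\Gamma(a_r)$, Proposition 2(i) gives $f(X_{a_r},A^{(r)})\ge1-2\eta$. The sets $A^{(r)}$ are pairwise disjoint, so parts (ii) and (iii) imply
$$
1\ge\sum_{r=0}^{q+1}L(A^{(r)})\ge\alpha+2\alpha(q+1)>1.
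$$
This contradiction proves the claim.

Now put $\beta=2\alpha-\eta$, so that $0<\beta<2/(2q+1)$. If $\Delta\le\eta$, Corollary 2 shows that all vertices with $p_a<\beta$ are inner, and hence that they span a forest. Lemma 3 in Appendix A then gives $\bar p\ge\varphi_q(\beta)-\omega_n$, where $\omega_n\to0$ and $\omega_n$ does not depend on $d$. By (4), (8) and Markov's inequality, for all large $n$,
$$
\liminf_{d\to\infty}\varepsilon_d+\frac1n\ge\left(1-\frac{\sqrt{K/n}}{\eta}\right)\{\varphi_q(2\alpha-\eta)-\omega_n\}.
$$
Let $n\to\infty$, then $\eta\to0$, and finally $\alpha\to1/\lambda$. The result follows from the continuity of $\varphi_q$. ∎

Some values of the limit are shown in Table 1. The jumps occur where an additional layer first fits into the unit interval.

**Table 1.** Limiting worst-case error for copulas with density at most $\lambda^d$.

| $\lambda$ | $[1,3)$ | $3$ | $[4,5)$ | $5$ | $[6,7)$ | $7$ |
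|---|---|---|---|---|---|---|
| $\mathcal E(\lambda)$ | $1$ | $5/9$ | $1/2$ | $9/25$ | $1/3$ | $13/49$ |

**Remark 1.** The difficulty is not caused by strong pairwise dependence. If $S_d$ consists of $d$ random sign vectors, Hoeffding's inequality shows that all bivariate Kendall's taus of $w^{S_d}$ are almost surely $O(\sqrt{\log d/d})$. By contrast, the checkerboard approximation of order $\lfloor\lambda\rfloor$ of a single extremal copula has error at most $1/\lfloor\lambda\rfloor$. For large $\lambda$ this is about half of $\mathcal E(\lambda)$.

### 4.4 Copulas with bounded information

A bound on $I(C)$ allows the density to be very large on a set of small probability. For small errors this freedom gains little.

**Theorem 2.** *For every fixed $\varepsilon\in(0,1)$,*
$$
\log\frac2\varepsilon-\sqrt\varepsilon\,\log2\le\liminf_{d\to\infty}\frac{\mathcal I_d(\varepsilon)}d\le\limsup_{d\to\infty}\frac{\mathcal I_d(\varepsilon)}d\le\log\frac2\varepsilon+\varepsilon.
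$$

*Proof.* For the upper bound, use Proposition 1 with $m_0=0$ and $q=\lceil1/\varepsilon\rceil$ equal layers. The error is at most $\varepsilon$ and the density is at most $(2q)^{d-1}$, where $2q\le2(1+\varepsilon)/\varepsilon$.

For the lower bound, take a generic sequence and copulas with densities such that $\varepsilon_d\le\varepsilon$. Put $\Lambda_a=\max\{1,c(X_a)\}^{1/d}$. Since $x\log x\ge-1$,
$$
\mathbb E\log\Lambda_a\le\{I(C_d)+1\}/d.
$$
Fix $\theta\in(0,1)$ and an integer $j_0$ with $e^{j_0\theta}\ge2/\theta$. Choose $\eta$ and $K$ so that the requirements of Section 4.2 hold for all the pairs
$$
(\lambda_j,\alpha_j)=(e^{j\theta},e^{-(j+1)\theta}),\qquad1\le j\le j_0.
$$
We claim that, with high probability, every vertex satisfies
$$
\log\Lambda_a\ge-\log(p_a+\Delta+\theta)+\mathbf 1_{\{a\text{ is outer}\}}\log2-2\theta.\tag{9}
$$
If $\Lambda_a\le\lambda_{j_0}$, apply Corollary 2 with the smallest $j\ge1$ for which $\Lambda_a\le\lambda_j$, and note that $\alpha_j\ge e^{-2\theta}/\Lambda_a$. Otherwise (9) holds because its right side never exceeds $\log(2/\theta)$. This last bound, together with $\Lambda_a\ge1$, also shows that the exceptional event costs only $o(1)$ when expectations are taken.

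Let $m$ be the proportion of inner vertices. When they span a forest, counting non-adjacent pairs gives $\bar p\ge m^2-2/n$. Lemma 1 and (4) thus give $\mathbb E\,m\le(\varepsilon+3/n)^{1/2}+o(1)$. Averaging (9) over $a$ and using Jensen's inequality with (4) and (8), we obtain
$$
\liminf_{d\to\infty}\frac{I(C_d)}d\ge-\log\left(\varepsilon+\frac1n+\sqrt{\frac Kn}+\theta\right)+\left(1-\sqrt{\varepsilon+\frac3n}\right)\log2-2\theta.
$$
Now let $n\to\infty$ and then $\theta\to0$. ∎

## 5 Exact attainability

A fixed approximation error costs information of order $d$. One might expect the same order to suffice for exact attainment when the signature is kept well inside the attainable set. We show that it does not, beginning with the upper bound.

**Proposition 3.** *A signature $w$ belongs to an absolutely continuous copula if and only if all its weights are positive. If $w_k\ge\varepsilon/M$ for all $k$, where $0<\varepsilon\le1$, then $w$ belongs to a copula with density at most $(2^{d+3}/\varepsilon^2)^{d-1}$.*

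*Proof.* Suppose that $C$ has density $c$, and let $x$ be a Lebesgue density point of $\{c>0\}$. Every open orthant with vertex $x$ has positive probability. Placing $U$ and $U^*$ in opposite orthants shows that every weight is positive.

For the converse and the bound, let $\ell=\lceil1/\varepsilon\rceil$ and consider radii $0=r_0<r_1<\dots<r_M=1$. Put $m_k=r_k-r_{k-1}$. Divide $[r_{k-1},r_k]$ into $\ell$ equal intervals $T$, and spread mass $m_k/(2\ell)$ uniformly on each of the $2\ell$ cubes $Q(\pm v_k,T)$. As in Proposition 1, this defines a copula $C$.

By (1), two observations in different cubes have sign vector $\pm v_k$, where $k$ is the larger of their two indices. Two observations in the same cube have a uniformly distributed sign vector. Therefore
$$
w_k(C)=r_k^2-r_{k-1}^2-\frac{m_k^2}{2\ell}+\frac\rho M,\qquad\rho=\sum_{j=1}^M\frac{m_j^2}{2\ell}.\tag{10}
$$

To choose the radii, temporarily drop the condition $r_M=1$. For $z\in[0,1/(2\ell)]$, define $m_1,\dots,m_M$ successively as the positive roots of
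$$
2r_{k-1}m_k+\left(1-\frac1{2\ell}\right)m_k^2=w_k-\frac zM.\tag{11}
$$
The right side is at least $\varepsilon/(2M)$, so these roots exist and are continuous in $z$. Summing (11) gives $r_M^2-\rho=1-z$.

At $z=0$ this implies $r_M>1$. At $z=1/(2\ell)$ it implies $r_M\le1$, because $\rho\le r_M^2/(2\ell)$. Hence $r_M=1$ for some $z$. For this value we have $\rho=z$, and (10) and (11) give $w(C)=w$.

Finally, (11) yields $m_k\ge\varepsilon/(4M)$. Since $\ell\le2/\varepsilon$, the density on a cube of index $k$ is
$$
(2\ell/m_k)^{d-1}\le(16M/\varepsilon^2)^{d-1}.\qquad∎
$$

For the lower bound we take a set $S$ of exponential size, obtained by the greedy method familiar from coding theory. Put $N=\lfloor2^{d/16}\rfloor$. A uniform sign vector differs from a given one in fewer than $d/4$ or more than $3d/4$ coordinates with probability at most $2e^{-d/8}$. For large $d$ we have $2Ne^{-d/8}<1$. We can therefore select $N$ vectors one after another so that
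$$
\text{distinct members of }\pm S\text{ differ in at least }d/4\text{ coordinates.}\tag{12}
$$

**Lemma 2.** *Suppose that $S$ satisfies (12). Let $W$ and $Y$ be independent with a common density $g$ on $[0,1]^d$ whose univariate marginal densities are bounded. If $\mathbb P\{\operatorname{sign}(W-Y)\notin\pm S\}\le\delta$, where $0<\delta\le1/(4e)$, then*
$$
\mathbb E\log g(W)\ge\left(\frac d4-1\right)\log\frac1{4e\delta}.
$$

*Proof.* Let $R$ consist of the first $\lfloor3d/4\rfloor+1$ coordinates. Let $W'$ be a conditionally independent copy of $W$ given $W_R$, with $(W,W')$ independent of $Y$. With probability at least $1-2\delta$, both $\operatorname{sign}(W-Y)$ and $\operatorname{sign}(W'-Y)$ belong to $\pm S$. They agree on $R$, so by (12) they are then equal.

Let $F_i$ and $g_i$ be the distribution function and density of $W_i$. For $i\notin R$ we have shown that
$$
\mathbb E|F_i(W_i)-F_i(W'_i)|=\mathbb P(Y_i\text{ lies between }W_i\text{ and }W_i')\le2\delta.
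$$
With $\psi_i(W_R)=\mathbb E\{F_i(W_i)\mid W_R\}$, Jensen's inequality gives $\mathbb E|F_i(W_i)-\psi_i(W_R)|\le2\delta$. Define
$$
h(x)=\prod_{i\notin R}\frac{g_i(x_i)}{4\delta}\exp\left\{-\frac{|F_i(x_i)-\psi_i(x_R)|}{2\delta}\right\}.
$$
For fixed $x_R$, each factor has integral at most one, so $\int h\le1$. Non-negativity of relative entropy gives both $\mathbb E\log g(W)\ge\mathbb E\log h(W)$ and $\mathbb E\log g_i(W_i)\ge0$. Each factor thus contributes at least $-\log(4\delta)-1$, and there are at least $d/4-1$ factors. ∎

The lemma cannot be applied directly to a signature that gives substantial weight to the complement of $S$. We will apply it to a suitable conditional distribution.

**Theorem 3.** *Let $d$ be sufficiently large, and let $S$ have $\lfloor2^{d/16}\rfloor$ elements and satisfy (12). For every $t\in[2^{-d/200},1)$, the signature*
$$
w=t\,w^S+(1-t)\,w^\Pi
$$
*belongs to a copula with bounded density. However, every copula $C$ with this signature and with a density $c$ satisfies*
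$$
\operatorname{ess\,sup}c\ge2^{d^2/400},\qquad I(C)\ge\frac{t\,d^2}{2400}-1.
$$

*Proof.* The first assertion follows from Proposition 3. For the second, let $U$, $U'$ and $Z$ be independent with copula $C$. The vector $\operatorname{sign}(U-Z)$ belongs to $\pm S$ with probability at least $t$. It takes each value in $\pm S$ with probability at most $1/(2N)$, and each other value with probability at most $2^{-d}$.

Put $\zeta=N^{-1/3}$, and note that $t\ge N^{-1/12}\ge\zeta$ for large $d$. Define $\pi_\sigma(z)=\mathbb P\{\operatorname{sign}(U-z)=\sigma\}$ and
$$
D(z)=\{x:\operatorname{sign}(x-z)=\sigma\text{ for some }\sigma\in\pm S\text{ with }\pi_\sigma(z)\le\zeta\}.
$$

We first find a point $z$ for which $D(z)$ has substantial mass. If $\operatorname{sign}(U-Z)=\sigma\in\pm S$, then $U\in D(Z)$, or $Z\in D(U)$, or both $\pi_\sigma(Z)$ and $\pi_{-\sigma}(U)$ exceed $\zeta$. By Markov's inequality and independence, the last alternative occurs for some $\sigma\in\pm S$ with probability at most $2N(2N\zeta)^{-2}=\zeta/2$. Hence $2\,\mathbb P\{U\in D(Z)\}\ge t-\zeta/2$. We can therefore fix $z$ such that $D=D(z)$ has probability $\mu\ge t/4$.

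We next show that
$$
\mathbb P\{U\in D,\ U'\in D,\ \operatorname{sign}(U-U')\notin\pm S\}\le2\zeta.\tag{13}
$$
Let $\sigma=\operatorname{sign}(U-z)$ and $\sigma'=\operatorname{sign}(U'-z)$. By the definition of $D$, the case $\sigma=\sigma'$ contributes at most $\zeta$.

Suppose that $\sigma\ne\sigma'$. In every coordinate where these vectors differ, $z_i$ separates $U_i$ from $U_i'$, so $\operatorname{sign}(U_i-U'_i)=\sigma_i$. By (12), the vector $\operatorname{sign}(U-U')$ then belongs to a fixed set of at most $(2N)^22^{3d/4}$ sign vectors. The members of this set outside $\pm S$ have total probability at most $4N^22^{-d/4}\le4N^{-2}\le\zeta$. This proves (13).

Let $W$ have the conditional density $g=c\mathbf 1_D/\mu$, whose marginal densities are at most $1/\mu$. Since $2\zeta/\mu^2\le32\zeta/t^2\le32N^{-1/6}$, Lemma 2 applies with $\delta=32N^{-1/6}$. Uniformly in $t$, it gives
$$
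\mathbb E\log c(W)\ge\left(\frac d4-1\right)\log\frac{N^{1/6}}{128e}+\log\frac t4=\frac{d^2\log2}{384}-O(d).
$$
For large $d$ the right side exceeds $(d^2\log2)/400$, which proves the bound on the density. The bound on the information follows from $I(C)\ge\mu\,\mathbb E\log c(W)-1$ and $(\log2)/1600>1/2400$. ∎

**Corollary 3.** *Let $\mathcal W_d$ be the set of signatures with $w_k\ge1/(2M)$ for all $k$. As $d\to\infty$, the quantities*
$$
\sup_{w\in\mathcal W_d}\inf_CI(C)\qquad\text{and}\qquad\sup_{w\in\mathcal W_d}\inf_C\,\log\operatorname{ess\,sup}c
$$
*are both of exact order $d^2$, where $C$ ranges over absolutely continuous copulas with signature $w$. On the other hand, the Kendall's tau matrix of every $w\in\mathcal W_d$ belongs to a copula with density at most $2^{d-1}$.*

*Proof.* The first statement follows from Proposition 3 with $\varepsilon=1/2$ and Theorem 3 with $t=1/2$.

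For the second, write $w=(w'+w^\Pi)/2$ with $w'$ a probability vector. For $i\ne j$, the Kendall's tau of $w$ is $\frac12\sum_kw'_kv_{k,i}v_{k,j}$. Take the layered copula built on $w'$ with $m_0=0$ and $m_1=1$, which has density at most $2^{d-1}$. Given that two observations lie in the cubes indexed by $\sigma$ and $\sigma^*$, their signs are independent with means $(\sigma_i-\sigma_i^*)/2$. The vectors $\sigma$ and $\sigma^*$ are independent and centred. Hence this copula has Kendall's tau $\frac12\mathbb E(\sigma_i\sigma_j)$, which is the required value. ∎

## Appendix A Additional material on graphs

For a graph on $n$ vertices we continue to write $p_a=1-\deg(a)/n$, and $\bar p$ for the average of the $p_a$. We use two classical results.

- **Caro (1979) and Wei (1981).** Every graph contains a clique of size at least $\sum_a1/(n-\deg(a))$. This is their bound for independent sets, applied to the complement.
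- **Erdős, Frankl and Rödl (1986).** Let $H$ be a fixed graph of chromatic number $r$. Every graph on $n$ vertices with no subgraph isomorphic to $H$ can be made free of $r$-cliques by deleting $o(n^2)$ edges, where the bound depends only on $H$ and $n$.

**Lemma 3.** *Let $q\ge0$ and $\ell\ge1$ be integers. There is a sequence $\omega_n\to0$ with the following property. Suppose that $0<\beta\le2/(2q+1)$, and that a graph on $n$ vertices has no complete $(q+2)$-partite subgraph with parts of size $\ell+1$. If the vertices with $p_a<\beta$ span a forest, then $\bar p\ge\varphi_q(\beta)-\omega_n$.*

*Proof.* Delete the edges of the forest, and delete $o(n^2)$ further edges to destroy all cliques of size $q+2$. No $p_a$ decreases, and $\bar p$ increases by $o(1)$. It is thus enough to prove $\bar p\ge\varphi_q(\beta)$ for the new graph. In this graph the vertices with $p_a<\beta$ are pairwise non-adjacent, and the Caro–Wei bound gives
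$$
\frac1n\sum_a\frac1{p_a}\le q+1.\tag{14}
$$
Jensen's inequality yields $\bar p\ge1/(q+1)$, which settles the case $\beta\le1/(q+1)$.

Suppose now that $\beta>1/(q+1)$, and put $\gamma=1-q\beta$. Then $\beta/2\le\gamma<\beta$ and
$$
\varphi_q(\beta)=\beta-\gamma(\beta-\gamma)=2\beta-(q+1)\beta^2+(\beta-\gamma)^2.
$$
Averaging the identity $p=2\beta-\beta^2/p+(\beta-p)^2/p$ and using (14), we obtain
$$
\bar p\ge\varphi_q(\beta)-(\beta-\gamma)^2+\frac1n\sum_a\frac{(\beta-p_a)^2}{p_a}.\tag{15}
$$

Assume that $\bar p<\varphi_q(\beta)$. Let $m>0$ be the proportion of vertices with $p_a<\beta$, and let $y$ be the average of $p_a$ over these vertices. They are pairwise non-adjacent, so $m\le y<\beta$. Therefore
$$
y(\beta-y)\ge m(\beta-y)\ge\beta-\bar p>\gamma(\beta-\gamma).
$$
The function $x(\beta-x)$ decreases on $[\beta/2,\beta]$, so $y<\gamma$. By Jensen's inequality, the last term of (15) is at least
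$$
m(\beta-y)\,\frac{\beta-y}{y}\ge\gamma(\beta-\gamma)\,\frac{\beta-\gamma}{\gamma}=(\beta-\gamma)^2.
$$
Then (15) gives $\bar p\ge\varphi_q(\beta)$, a contradiction. ∎
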